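\documentclass{article}
\usepackage[utf8]{inputenc}
\usepackage{amsmath,amssymb,amsthm,enumerate}
\usepackage[top=2.5cm,bottom=2.5cm,left=3cm,right=3cm]{geometry}
\usepackage[colorlinks=true,linkcolor=blue,citecolor=blue]{hyperref}

\newcommand{\Smnp}{\mathcal{S}_M(n,p)}
\newcommand{\Rnp}{\mathbb{R}^{n\times p}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cR}{\mathcal{R}}
\newcommand{\bB}{\mathbb{B}}
\newcommand{\tp}{^\top}
\newcommand{\inner}[1]{\left\langle #1\right\rangle}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{assumption}[theorem]{Assumption}

\begin{document}
\title{A Short Proof of Local Exactness for a Smooth Penalty\\ over Generalized Stiefel Manifolds}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Jiang, Liu and Xiao introduced a smooth penalty for optimization under the constraint $X\tp MX=I_p$, where $M$ is positive semidefinite and may be singular. Their main result says that the penalty and the constrained problem have the same first- and second-order stationary points near each feasible point. We give a short proof that needs no formula for the gradient or the Hessian of either problem. One comparison of function values handles the feasible points, and one rank-one perturbation handles the infeasible points. We keep the original neighborhoods and the conditions on the penalty parameter used in the original proofs. One of these conditions contains a factor that is missing from the displayed definition of the original threshold. An example shows that the factor cannot be omitted.
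\end{abstract}

\section{Introduction}
This paper concerns the problem
\begin{equation}\tag{OCP}\label{ocp}
\min_{X\in\Rnp}\ f(X)\qquad\text{s.t.}\qquad X\tp MX=I_p,
\end{equation}
where $M\in\mathbb{R}^{n\times n}$ is symmetric positive semidefinite and has rank at least $p$. Its feasible set is the generalized Stiefel manifold $\Smnp$. A singular $M$ occurs, for example, in canonical correlation analysis with fewer samples than features. Jiang, Liu and Xiao \cite{JLX} replace \ref{ocp} by the unconstrained problem
\begin{equation}\tag{SLEP}\label{slep}
\min_{X\in\Rnp}\ h(X):=f(\cA(X))+\frac{\beta}{4}\|E(X)\|_F^2,
\end{equation}
where
\[
E(X):=X\tp MX-I_p,\qquad \cA(X):=X\bigl(I_p-\tfrac12E(X)\bigr).
\]

\begin{assumption}[Standing assumption]
The function $f$ is continuously differentiable on $\Rnp$, and $\beta>0$. In statements about second-order stationarity or saddle points, $f$ is twice differentiable.
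\end{assumption}

The main result of \cite{JLX} has two parts. Let $X$ be feasible and let $\beta$ exceed an explicit threshold. Then \ref{ocp} and \ref{slep} have the same first-order stationary points in a ball of explicit radius $\rho_X$ about $X$ \cite[Corollary 3.9]{JLX}. They also have the same second-order stationary points in the unit ball about $X$ \cite[Theorem 3.12]{JLX}. Our aim is to prove this result more simply.

\subsection{Existing works}
For $M=I_n$, the penalty and its exactness are due to Xiao and Liu \cite{XL}. Their analysis starts from closed forms for $\nabla h$ and $\nabla^2h$. It locates infeasible stationary points by a trace identity, and leaves them along a direction built from a pair of singular vectors. The proof in \cite{JLX} follows the same plan. It also splits matrices along the range and the null space of $M$, and evaluates the tangent, mixed and normal blocks of $\nabla^2h$.

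Xiao, Liu and Toh \cite{XLT} prove local exactness of such penalties for general regular equality constraints, through a series of estimates for $\cA$ and its Jacobian. Their theory gives the qualitative conclusion, with its own threshold and on a ball of radius at most $1/2$. Zhang, Liu, Xiao and Tang \cite{ZLXT} adapt that analysis to constraints $X\tp\phi(X)=I_p$ with an injective linear map $\phi$. For a related penalty, \cite{JXL} obtains a strict saddle constant proportional to $\sigma_{\min}(M)$.

\subsection{Motivation}
Two observations make most of these computations unnecessary.

First, near a feasible point, projecting onto the manifold does not increase $h$. This is known: it appears in \cite[Proposition 3.15]{JLX}, where it serves to compare local minimizers (see also \cite[Proposition 3.13]{XLT}). But stationarity of order $k\in\{1,2\}$ is just local minimality up to an error $o(\|\cdot\|^k)$, a classical fact used, for instance, by Anandkumar and Ge \cite{AG}. The same inequality therefore compares stationary points of both orders.

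Second, there are lines along which $Y\tp MY$ changes in one eigenvalue only, so that the penalty term becomes an explicit scalar quartic. The first derivative of $h$ along such a line shows that, at a stationary point, this eigenvalue equals one or is small. If it is small, the second derivative along a suitable line is negative. The use of a rank-one direction of negative curvature comes from \cite[Theorem 3.2]{XL}. We draw the direction from the column space of the feasible center $X$, which makes the rank of $M$ irrelevant.

\subsection{Contributions}
We deduce the equivalence (Theorem \ref{th:main}) from two short propositions, one for each observation. Apart from the standard description of Riemannian derivatives through the exponential map, the proof uses only calculus and linear algebra. It also gives the equivalence of local minimizers on the unit ball, and a larger strict saddle constant than \cite{JLX}.

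One constant in \cite{JLX} needs correction. In the notation of Section \ref{constant}, the threshold displayed there contains the term $6H_{X,G}$, whereas the proofs use $6C_XH_{X,G}$. We prove the first-order statement with the threshold as displayed, and the second-order statement with the term used in the proofs. Read with the displayed term, the second-order statement is false.

\subsection{Organization}
Section \ref{pre} fixes notation and recalls the optimality conditions. Section \ref{theory} proves the equivalence. Section \ref{example}, on which the proof does not depend, gives the counterexample to the displayed threshold. Section \ref{conclu} concludes.

\section{Preliminaries}\label{pre}
\subsection{Notations}
We write $\inner{\cdot,\cdot}$ for the trace inner product, $\|\cdot\|_F$ for its norm, and $\|\cdot\|_2$ for the spectral or Euclidean norm. The closed Frobenius ball with center $X$ and radius $\rho$ is $\bB(X,\rho)$. We put
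\[
g(Z):=f(\cA(Z)),\qquad G(Z):=(\nabla f)(\cA(Z)),\qquad \cR(Z):=Z\bigl(I_p+E(Z)\bigr)^{-1/2}.
\]
The map $\cR$ is smooth near $\Smnp$ and takes values in $\Smnp$. On $\Smnp$, both $\cA$ and $\cR$ are the identity, so that $h=f$ and $G=\nabla f$ there.

\subsection{Constants}\label{constant}
We use the constants of \cite{JLX}. For feasible $X$, let $C_X:=\|X\|_F+1$, which bounds $\|\cdot\|_F$ on $\bB(X,1)$. Let $H_{X,\nabla f}$, $H_{X,\nabla g}$ and $H_{X,G}$ be the maxima of $\|\nabla f\|_F$, $\|\nabla g\|_F$ and $\|G\|_F$ on this ball, and let $L_{X,\nabla g}$ be the Lipschitz constant of $\nabla g$ on it. Let $\rho_X$ be the largest $\rho\le\frac12$ such that $\|E\|_2\le 1/(6C_X)$ on $\bB(X,\rho)$.

If $f$ is twice differentiable, then
\begin{equation}\label{eq:L}
\inner{D,\nabla^2g(Y)[D]}\le L_{X,\nabla g}\|D\|_F^2\qquad\text{for all }Y\in\bB(X,1),\ D\in\Rnp.
\end{equation}
Indeed, difference quotients give this when $D$ or $-D$ points from $Y$ into the ball, and such $D$ are dense.

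For comparison only, we record the threshold displayed in \cite[Section 2.2]{JLX}:
\begin{equation}\label{eq:betaX}
\beta_X:=\max\left\{6C_XH_{X,\nabla f},\ 6H_{X,G},\ 4C_X^2L_{X,\nabla g},\
\frac{6\lambda_{\min}^{1/2}(\bar M)\,C_XH_{X,\nabla g}}{\kappa^{1/2}(\bar M)\bigl(1+\lambda_{\max}(\bar M)C_X^2\bigr)}\right\}.
\end{equation}
Here $\bar M$ is $M$ with its zero eigenvalues replaced by one, and $\kappa$ is the condition number.

\subsection{Optimality conditions}
Fix a Riemannian metric on $\Smnp$, for example the one induced by $\bar M$ as in \cite{JLX}.

\begin{definition}
A feasible $Y$ is first-order stationary for \ref{ocp} if the Riemannian gradient of $f$ vanishes at $Y$. It is second-order stationary if, in addition, the Riemannian Hessian at $Y$ is positive semidefinite. Stationarity for \ref{slep} is defined likewise with $\nabla h$ and $\nabla^2h$. For $c>0$, a first-order stationary point $Y$ of \ref{slep} is a $c$-strict saddle point if $\inner{D,\nabla^2h(Y)[D]}\le-c\|D\|_F^2$ for some $D\ne0$.
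\end{definition}

Taylor's theorem expresses stationarity through function values alone.

\begin{lemma}\label{le:taylor}
Let $k\in\{1,2\}$. A feasible $Y$ is $k$-th order stationary for \ref{slep}, respectively for \ref{ocp}, if and only if
\begin{align}
h(Z)&\ge h(Y)-o(\|Z-Y\|_F^k)\qquad\text{as }Z\to Y\text{ in }\Rnp,\label{eq:oh}\\
\text{respectively}\qquad f(Z)&\ge f(Y)-o(\|Z-Y\|_F^k)\qquad\text{as }Z\to Y\text{ in }\Smnp.\label{eq:of}
\end{align}
\end{lemma}
\begin{proof}
Let $\varphi$ be $k$ times differentiable near the origin of a Euclidean space. By Taylor's theorem, $\varphi(T)\ge\varphi(0)-o(\|T\|^k)$ holds exactly when $\nabla\varphi(0)=0$ and, if $k=2$, $\nabla^2\varphi(0)\succeq0$. Apply this to $h(Y+T)$ and to $f(\exp_Y(T))$. The gradient and Hessian of the latter at $0$ are the Riemannian ones \cite[Sections 5.4--5.5]{AMS}, and $\exp_Y(T)=Y+T+O(\|T\|^2)$ parametrizes $\Smnp$ near $Y$.
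\end{proof}

\section{Theoretical results}\label{theory}
We treat feasible and infeasible points in turn, and then combine the two cases.

\subsection{Equivalence at feasible points}
\begin{proposition}\label{pr:feas}
Let $Y$ be feasible and $\beta>\frac32\|Y\|_2\|\nabla f(Y)\|_F$. Then $Y$ is a first-order stationary point, a second-order stationary point, or a local minimizer of \ref{slep} if and only if it has the same property for \ref{ocp}.
\end{proposition}
\begin{proof}
Let $Z\to Y$, so that $E:=E(Z)\to0$. The binomial series for $(I_p+E)^{-1/2}$ gives $\cR(Z)-\cA(Z)=\frac38ZE^2+O(\|E\|_F^3)$. Both $\cR(Z)$ and $\cA(Z)$ tend to $Y$. Hence, by the mean value theorem,
\begin{equation}\label{eq:compare}
h(Z)-f(\cR(Z))\ge\Bigl(\frac\beta4-\frac38\|Y\|_2\|\nabla f(Y)\|_F-o(1)\Bigr)\|E\|_F^2\ge0
\end{equation}
for all $Z$ close to $Y$.

Since $h=f$ on $\Smnp$, \eqref{eq:oh} implies \eqref{eq:of}. Conversely, assume \eqref{eq:of}. The point $\cR(Z)$ is feasible and $\|\cR(Z)-Y\|_F=O(\|Z-Y\|_F)$, so \eqref{eq:compare} yields
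\[
h(Z)\ge f(\cR(Z))\ge f(Y)-o(\|Z-Y\|_F^k),
\]
which is \eqref{eq:oh}. For local minimizers, repeat the argument with zero in place of the error terms in \eqref{eq:oh} and \eqref{eq:of}.
\end{proof}

\subsection{Infeasible stationary points}
\begin{proposition}\label{pr:infeas}
Let $X$ be feasible, and let $Y\in\bB(X,1)$ satisfy
\[
\nabla h(Y)=0\qquad\text{and}\qquad\tau:=\frac{3C_X\|G(Y)\|_F}{2\beta}\le\frac14.
\]
Suppose that $Y\tp MY$ has an eigenvalue $\lambda\ne1$. Then $\lambda\le\tau$. If, moreover, $f$ is twice differentiable and $\beta\ge4C_X^2L_{X,\nabla g}$, then $Y$ is a $\frac{3\beta}{8C_X^2}$-strict saddle point of \ref{slep}.
\end{proposition}
\begin{proof}
Let $v$ be a unit eigenvector for $\lambda$, and put $y:=Yv$ and $\gamma:=G(Y)v$. Consider any $u\in\mathbb{R}^n$ and $a\in\mathbb{R}$ such that
\begin{equation}\label{eq:adm}
Y\tp Mu=av.
\end{equation}
On the line $Y_t:=Y+tuv\tp$ we have $E(Y_t)=E(Y)+s\,vv\tp$, where $s:=2at+(u\tp Mu)t^2$. Since $E(Y)v=(\lambda-1)v$, it follows that
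\begin{align}
\cA(Y_t)&=\cA(Y)+\tfrac12\bigl[(3-\lambda)tu-s(y+tu)\bigr]v\tp,\notag\\
\|E(Y_t)\|_F^2&=\|E(Y)\|_F^2+2(\lambda-1)s+s^2.\label{eq:line}
\end{align}
The derivative of $h(Y_t)$ vanishes at $t=0$, that is,
\begin{equation}\label{eq:first}
\tfrac12(3-\lambda)\,u\tp\gamma-a\,y\tp\gamma+\beta(\lambda-1)a=0.
\end{equation}

First take $(u,a)=(y,\lambda)$, which satisfies \eqref{eq:adm}. Dividing \eqref{eq:first} by $1-\lambda$ gives $y\tp\gamma=\frac23\beta\lambda$. As $\|y\|_2\le C_X$, we obtain $\lambda\le\tau$.

Next take $u=Xw$, where $w$ is a unit vector in the kernel of the singular $p\times p$ matrix $(I_p-vv\tp)Y\tp MX$. Then \eqref{eq:adm} holds for some $a$. Also $u\tp Mu=1$, because $X$ is feasible, and $0<\|u\|_2\le C_X$. With $y\tp\gamma=\frac23\beta\lambda$, equation \eqref{eq:first} becomes
\[
\tfrac12(3-\lambda)\bigl(u\tp\gamma-\tfrac23\beta a\bigr)=0,
\]
whence $|a|\le\tau$. For $D:=uv\tp$, \eqref{eq:L} and \eqref{eq:line} now give
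\begin{align*}
\inner{D,\nabla^2h(Y)[D]}&\le L_{X,\nabla g}C_X^2+\beta(\lambda-1+2a^2)\\
&\le\beta\Bigl(\frac14+\frac14-1+\frac18\Bigr)=-\frac{3\beta}{8}\le-\frac{3\beta}{8C_X^2}\|D\|_F^2.\qedhere
\end{align*}
\end{proof}

\subsection{Equivalence between SLEP and OCP}
\begin{theorem}\label{th:main}
Let $X\in\Smnp$.
\begin{enumerate}[(a)]
\item If $\beta\ge6C_XH_{X,\nabla f}$, then \ref{slep} and \ref{ocp} have the same first-order stationary points, second-order stationary points and local minimizers in $\bB(X,\rho_X)$.
\item If $f$ is twice differentiable and $\beta\ge\max\{6C_XH_{X,G},\,4C_X^2L_{X,\nabla g}\}$, then they have the same second-order stationary points and local minimizers in $\bB(X,1)$. Every infeasible first-order stationary point of \ref{slep} in this ball is a $\frac{3\beta}{8C_X^2}$-strict saddle point.
\end{enumerate}
\end{theorem}
\begin{proof}
Let $Y$ lie in the ball in question. Then $6C_X\|G(Y)\|_F\le\beta$. In (b) this is assumed. In (a) it holds because
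\[
\|\cA(Y)-X\|_F\le\rho_X+\tfrac12\|Y\|_F\|E(Y)\|_2\le\tfrac12+\tfrac1{12}<1,
\]
so that $\|G(Y)\|_F\le H_{X,\nabla f}$.

If $Y$ is feasible, then $G(Y)=\nabla f(Y)$, and Proposition \ref{pr:feas} applies. If $Y$ is infeasible and $\nabla h(Y)=0$, then Proposition \ref{pr:infeas} applies. In (a) it gives an eigenvalue $\lambda\le\frac14$ of $Y\tp MY$, contradicting $\|E(Y)\|_2\le\frac16$. In (b) it shows that $Y$ is a strict saddle point, hence neither second-order stationary nor a local minimizer.
\end{proof}

\subsection{Comparison with the original statements}
Part (a) contains \cite[Corollary 3.9 and Theorem 3.16]{JLX}, with $\beta_X$ exactly as in \eqref{eq:betaX}. Part (b) contains \cite[Proposition 3.10 and Theorem 3.12]{JLX} once $\beta_X\ge6C_XH_{X,G}$. This inequality is invoked in the proof of \cite[Theorem 3.8]{JLX}, on which both statements rest. The last term of \eqref{eq:betaX} is not needed, and the saddle constant rises from $\beta/(4C_X^2)$ to $3\beta/(8C_X^2)$.

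The choice $u=Xw$ also closes a gap. The proof of \cite[Proposition 3.10]{JLX} uses the direction $Yvv\tp$. When $\lambda=0$, the penalty term is constant along that direction and supplies no negative curvature.

One intermediate estimate differs. In \cite[Theorem 3.8]{JLX}, the smallest eigenvalue of $Y\tp MY$ at an infeasible stationary point is bounded by $\frac16$. A factor $\frac32$ is lost in that proof, and with it restored the argument requires $9C_XH_{X,G}$ in place of $6C_XH_{X,G}$. For $\beta\ge9C_XH_{X,G}$, Proposition \ref{pr:infeas} gives the bound $\frac16$ for every eigenvalue other than one. For $\beta\ge6C_XH_{X,G}$ we claim only $\frac14$, which suffices for Theorem \ref{th:main}. The further results of \cite{JLX} on approximate stationarity and {\L}ojasiewicz exponents are not revisited here.

\section{An example on the penalty threshold}\label{example}
We show that $6C_XH_{X,G}$ cannot be replaced by $6H_{X,G}$ in Theorem \ref{th:main}(b), even if all the other terms of \eqref{eq:betaX} are kept. In the example, an arc of the manifold passes just outside $\bB(X,1)$.

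\begin{proposition}
For $n=2$ and $p=1$, there exist $M\succ0$, a $C^\infty$ function $f$ and a feasible $X$ such that $\beta_X<1$, while \ref{slep} with $\beta=1$ has an infeasible local minimizer $Y\in\bB(X,1)$ with $Y\tp MY\ge0.99$.
\end{proposition}
\begin{proof}
Let $0<\varepsilon\le0.01$. All $O(\cdot)$ constants below are independent of $\varepsilon$. For $z\in\mathbb{R}^2$ write $r:=z_1-z_2/2$, and define $M$ by
\[
25\,z\tp Mz=(1-\varepsilon)z_1^2+(9+16\varepsilon)r^2.
\]
Put $X:=(4,10)\tp$, $Y:=(5,10)\tp$ and $B:=\bB(X,1)$. Then $E(X)=0$, $E(Y)=-\varepsilon$ and $\|MY\|_2\le\frac15$. On $B$ we have $3\le z_1\le5$ and $|r|\le1+\sqrt5/2$, and therefore $-\frac23<E<2$.

\emph{The geometry.} Let $K$ be the cone $\{z:|r|\le z_1/20\}$. For $z\in B\cap K$, put $\sigma:=5-z_1\ge0$ and $d:=\|z-Y\|_2$. Membership in $B$ means $d^2=\sigma^2+4(r+\sigma)^2\le2\sigma$. Since $|r|\le\frac14$, this implies $\sigma^2+r^2\le\sigma$. Thus $25(E(z)+\varepsilon)\le\sigma^2-9.9\sigma+9.16r^2\le-\sigma/2$, and so
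\begin{equation}\label{eq:gap}
E(z)\le-\varepsilon-d^2/100\qquad\text{on }B\cap K.
\end{equation}

\emph{The objective.} For $z\in B$, the point $\cA(z)$ is a positive multiple of $z$. Moreover $E\circ\cA=\psi\circ E$, where
\[
\psi(e):=\tfrac14e^2(e-3),\qquad\psi'(e)=-\tfrac32e\bigl(1-\tfrac e2\bigr).
\]
The map $\psi$ is an increasing diffeomorphism of $(-1,0)$, on which $|\psi(e)|\le e^2$. By \eqref{eq:gap}, the interval $J:=[-\frac23,\psi(-\varepsilon)]$ contains $E(z)$ and $E(\cA(z))$ for all $z\in B\cap K$.

Choose a smooth $F:\mathbb{R}\to\mathbb{R}$ with compact support in $(-1,0)$ that equals $\psi^{-1}$ near $J$. Choose a smooth $\chi:\mathbb{R}^2\setminus\{0\}\to[0,1]$, independent of $\varepsilon$, that is constant on rays, vanishes outside $K$ and equals one near $Y$. Set
\[
f(z):=\frac\varepsilon2\,\chi(z)F(E(z)),\qquad f(0):=0.
\]
This function vanishes near the origin and is therefore smooth. By construction, $g=\frac\varepsilon2\chi E$ on $B$ and near $Y$. For $\beta=1$ we get $h=\frac14(E+\varepsilon)^2-\frac14\varepsilon^2$ near $Y$, so $Y$ is an infeasible local minimizer.

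\emph{The constants.} The formula for $g$ shows that $H_{X,\nabla g}$ and $L_{X,\nabla g}$ are $O(\varepsilon)$. Both $\nabla f$ and $G$ vanish on $B\setminus K$. Let $z\in B\cap K$, $x\in\{z,\cA(z)\}$ and $e:=\psi^{-1}(E(x))$. Then
\[
\|\nabla f(x)\|_2\le\frac{\varepsilon\|Mx\|_2}{\psi'(e)}+O(\varepsilon).
\]
For $x=z$ we have $e^2\ge|E(z)|\ge\varepsilon$, so $\psi'(e)\ge\sqrt\varepsilon$ and $H_{X,\nabla f}=O(\sqrt\varepsilon)$. For $x=\cA(z)$ we have $e=E(z)$ and $x=(1-e/2)z$, so \eqref{eq:gap} gives
\[
\|G(z)\|_2\le\frac23\cdot\frac{\varepsilon\bigl(\frac15+\|M\|_2\,d\bigr)}{\varepsilon+d^2/100}+O(\varepsilon)\le\frac2{15}+O(\sqrt\varepsilon).
\]
Hence $\beta_X\le\frac45+O(\sqrt\varepsilon)$, which is less than one for small $\varepsilon$.
\end{proof}

\section{Conclusion}\label{conclu}
Local exactness of \ref{slep} follows from the inequality $h\ge f\circ\cR$ near the manifold and from the restriction of $h$ to two lines through an infeasible stationary point. Neither step uses the null space or the spectrum of $M$, so a singular $M$ requires no separate treatment. In fact, the proof of Theorem \ref{th:main} uses only the symmetry of $M$, and it applies unchanged to an indefinite $M$ for which \ref{ocp} is feasible.

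\end{document}
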